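# Chain Networks with Several Inputs: Two Variables Are the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain networks whose units read several inputs are studied. We prove that a single chain represents every rational function of two variables exactly, over the real as well as the complex numbers. From three variables on this fails whenever a component of the indeterminacy set of the target lies in no hyperplane, which is the generic case. For such a meromorphic target, $n$ units leave an error of at least $c^n$ on any given cube, and this order is attained for rational targets. The same condition decides which meromorphic functions can be approximated across their poles, outside finitely many hyperplanes.

**Keywords**
Neural networks, Continued fractions, Rational approximation, Indeterminacy set

## 1 Introduction

Continued fractions are a standard tool for approximating functions of one variable. Neruda and Štědrý, 1997 turned them into a cascade architecture, the *chain network*. Their main theorem says that a chain with one input represents every rational function exactly and approximates every meromorphic function. For several inputs they pass to sums of plane waves, and so to many chains.

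Other multivariate theories also give up the single chain. Numerical analysis uses branched continued fractions (Cuyt and Verdonk, 1988). Puri et al, 2021 feed the whole input to every level of a fraction and prove that linear combinations of arbitrarily many fractions are dense in the continuous functions on a cube. Wang et al, 2026 state an upper bound for a related architecture in terms of a one-dimensional projection of the input.

The closest results come from algebra. Cohn, 1966 found an invertible $2\times2$ matrix over polynomials in two variables which is not a product of elementary matrices. For Laurent polynomials see Bachmuth and Mochizuki, 1982 and Ionin and Semidetnov, 2026. Allender and Wang, 2016 proved that some polynomials are not entries of any product of $2\times 2$ matrices of affine forms. Bringmann et al, 2018 showed that every polynomial is nevertheless a limit of such entries, with a bounded number of factors. A chain computes a *quotient* of two entries, in which common factors may cancel, so these results do not determine its power.

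We ask for how many inputs the theorem of Neruda and Štědrý remains true for a single chain. The answer is two. In higher dimensions we find a geometric obstruction and derive from it a lower bound of Liouville type, which holds for every length and has the right order. We also show that it is the only obstruction to approximation across poles, once finitely many hyperplanes are disregarded.

## 2 Chain Architectures with Several Inputs

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. An *affine form* is a polynomial of degree at most one in $x=(x_1,\dots,x_d)$. A unit receives the input $x$ and the output $y$ of its predecessor, and computes

$$T_{a,b}(y)=\frac{a(x)}{b(x)+y},$$

where $a,b$ are affine forms over $\mathbb K$. For $d=1$ this is the unit of Neruda and Štědrý. As in their Fact 8, the function of the network is the continued fraction

$$r=\cfrac{a_1}{b_1+\cfrac{a_2}{b_2+\cdots+\cfrac{a_n}{b_n}}}. \tag{2.1}$$

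No denominator may vanish identically, and equalities are equalities of rational functions. The empty chain computes $0$. A zero numerator only shortens the chain, so we assume that all $a_k\neq0$. Weights are complex unless we say otherwise, and their size is never restricted.

**Definition 1** *A function of the form (2.1) is a* chain function. *For a nondegenerate closed cube $I\subset\mathbb R^d$, let $E_n(f)$ be the infimum of $\sup_I|f-r|$ over chain functions $r$ with at most $n$ units. The supremum runs over the points where $f$ and $r$ are defined and finite.*

Every meromorphic function on $\mathbb C^d$ is a quotient $f=p/q$ of entire functions whose common zero set $Z$ is empty or has pure dimension $d-2$. We always use such a representation, with coprime polynomials when $f$ is rational. The set $Z$ is the *indeterminacy set* of $f$.

**Definition 2** *A meromorphic function is* twisted *if some irreducible component of its indeterminacy set lies in no complex affine hyperplane.*

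There are no twisted functions for $d\le2$. For $d\ge3$ an example is

$$\frac{x_3-x_1x_2}{1+x_1^2+x_2^2}. \tag{2.2}$$

Its set $Z$ is irreducible, and no nonzero combination of $1,x_1,x_2,x_1x_2$ is divisible by the denominator. This function has no real singularities.

A generic quotient of two polynomials of degree $m\ge2$ in $d\geq 3$ variables is twisted too. By Bertini's theorem the homogenized polynomials define a smooth irreducible complete intersection. They generate its ideal, which therefore contains no linear form.

## 3 Continued Fractions

Here we collect the tools for the next section. The fraction (2.1) equals $P_n/Q_n$, where $(P_{-1},Q_{-1})=(1,0)$, $(P_0,Q_0)=(0,1)$ and

$$(P_k,Q_k)=b_k(P_{k-1},Q_{k-1})+a_k(P_{k-2},Q_{k-2}).$$

Put $\Delta_{ij}=P_iQ_j-P_jQ_i$. The recurrence gives

$$\Delta_{k-1,k}=(-1)^ka_1\cdots a_k. \tag{3.1}$$

**Fact 3** *The indeterminacy set of (2.1) lies in $\{a_1\cdots a_n=0\}$. In particular, no chain function is twisted.*

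As a function of $j$, the determinant $\Delta_{ij}$ obeys the same recurrence. Hence $\Delta_{ij}=\Delta_{i,i+1}K_{ij}$ for $i\le j$, where $K_{ii}=0$, $K_{i,i+1}=1$ and $\deg K_{ij}\le j-i-1$. In particular $Q_l=K_{-1,l}$ and $P_l=a_1K_{0l}$.

Let $e_k=pQ_k-qP_k$, with any fixed functions $p,q$. The linear relation among three vectors in a plane gives

$$\Delta_{ik}e_j=\Delta_{ij}e_k+\Delta_{jk}e_i. \tag{3.2}$$

For $i<j<k$ we divide by $\Delta_{i,i+1}$ and obtain

$$K_{ik}e_j=K_{ij}e_k\pm a_{i+2}\cdots a_{j+1}K_{jk}e_i. \tag{3.3}$$

To build chains we use four kinds of *steps*, acting on $\mathbb K(x)\cup\{\infty\}$:

$$y\mapsto 1/y,\qquad y\mapsto y+b,\qquad y\mapsto ay,\qquad y\mapsto y/a,$$

where $a\ne0$ and $b$ are affine forms. They generate a group $G$. Let $R$ be the ring obtained from $\mathbb K[x]$ by inverting all nonzero affine forms. Matrices act by linear fractional maps. The second part of the next lemma is close to the simulation of depth-three circuits by Saha et al, 2009.

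**Lemma 4** *A rational function reached from $0$ or $\infty$ in $s$ steps is a chain function with at most $2s$ units. The group $G$ contains the multiplications by invertible elements of $R$ and all unipotent triangular matrices over $R$.*

*Proof.* We may assume that the result is nonzero. Discard everything before the last moment when the value is $0$ or $\infty$. Every step sends $\infty$ to $0$ or $\infty$, so this last value is $0$, and the next step is an addition. The four steps equal $T_{1,0}$, $T_{1,0}T_{1,b}$, $T_{a,0}T_{1,0}$ and $T_{1,0}T_{a,0}$, and now no denominator vanishes identically.

An invertible $u\in R$ is a quotient of products of affine forms. So $G$ contains $y\mapsto uy$, and also $y\mapsto y+u=u(y/u+1)$. Expanding the numerator into monomials writes any element of $R$ as a sum of invertible ones. This gives the upper triangular matrices, and conjugation by $y\mapsto1/y$ gives the lower ones. □

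For estimates we assign to a polynomial $F$ a *formal degree* $m\ge\deg F$. If $\sum c_\alpha x^\alpha$ is its homogenization of degree $m$, its Bombieri norm is given by $[F]^2=\sum|c_\alpha|^2\alpha!/m!$. Formal degrees add in products. We use the following result of Beauzamy et al, 1990.

**Theorem 5 (Bombieri's inequality)** *If $F,F'$ have formal degrees $m,m'$, then*

$$\binom{m+m'}{m}^{-1/2}[F][F']\le[FF']\le[F][F'].$$

Write $\|F\|_S=\sup_S|F|$. If $S$ is a fixed complex ball or real cube, the usual coefficient estimates give a constant $C$ with

$$C^{-m}[F]\le\|F\|_S\le C^m[F]. \tag{3.4}$$

We give $a_k$, $b_k$, $P_k$, $Q_k$, $K_{ij}$ the formal degrees $2$, $1$, $k+1$, $k$, $j-i-1$. This makes the recurrences homogeneous. Multiplying $a_k,b_k,a_{k+1}$ by a common nonzero constant preserves (2.1), so every chain can be *normalized* to have $[a_k]=1$ for all $k$.

The next lemma says that two consecutive errors of a twisted function cannot both be very small.

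**Lemma 6** *Let $p/q$ be twisted. There are a ball $B\subset\mathbb C^d$ and $c>0$ such that every normalized chain with $n$ units satisfies*

$$\|e_{k-1}\|_B\,\|e_k\|_B\ge c^{k+1}\qquad(0\le k\le n).$$

*Proof.* Let $V$ be a component of $Z$ lying in no hyperplane, and let $B$ be an open ball meeting $V$. Fix $z\in V\cap B$. The germ of $\{q=0\}$ at $z$ is not contained in $Z$. By curve selection, $\{q=0\}\cap B$ contains a parametrized closed holomorphic disc with centre $z$ on whose boundary $p\ne0$. On this disc $pQ-qP=pQ$. Apply the maximum principle to $Q$, and repeat with $p$ and $q$ exchanged. We get

$$|P(z)|+|Q(z)|\le C_z\|pQ-qP\|_B\quad\text{for all polynomials }P,Q. \tag{3.5}$$

The points where (3.5) holds with a given constant form a closed subset of $V\cap B$. By Baire's theorem one constant $C_1$ serves on a nonempty open part of the regular locus of $V$. Let $\phi$ be a chart into this part, defined near the closed unit ball $\mathbb B\subset\mathbb C^{d-2}$.

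If $a\neq0$ is affine, then $a\circ\phi\not\equiv0$, because $V$ is irreducible. By compactness there are $c_2,C_2>0$ such that each $a$ with $[a]=1$ satisfies $|a\circ\phi|\le C_2$ on $\mathbb B$ and $|a(\phi(s_a))|\ge c_2$ at some $s_a\in\frac14\mathbb B$. The function $u=\log(|a\circ\phi|/C_2)$ is subharmonic and nonpositive, so

$$\int_{\frac14\mathbb B}u\ \ge\ \int_{s_a+\frac12\mathbb B}u\ \ge\ \operatorname{vol}(\tfrac12\mathbb B)\log\frac{c_2}{C_2}.$$

Thus the mean of $\log|a\circ\phi|$ over $\frac14\mathbb B$ is at least $\log c_3$, with $c_3>0$ independent of $a$. Summing over $a_1,\dots,a_k$, we find $z\in\phi(\frac14\mathbb B)$ with $|a_1(z)\cdots a_k(z)|\ge c_3^k$. By (3.1) and (3.5),

$$c_3^k\le|\Delta_{k-1,k}(z)|\le C_1^2\|e_{k-1}\|_B\|e_k\|_B. \qquad□$$

For functions which are not twisted we need the following case of a theorem of Ivarsson and Kutzschebauch, 2012.

**Theorem 7** *A null-homotopic holomorphic map from a Stein manifold to $SL_2(\mathbb C)$ is a finite product of unipotent triangular matrices with holomorphic entries.*

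We verify its hypothesis by an induction modelled on deletion and restriction of hyperplanes (cf. Orlik and Terao, 1992). Let $H_1,\dots,H_s$ be distinct complex hyperplanes meeting an open ball $B$, with unit normals $v_j$. Put

$$U=B\setminus\bigcup_iH_i,\qquad U_j=(B\cap H_j)\setminus\bigcup_{i\ne j}H_i.$$

For $x\in U_j$ let $\rho(x)$ be half the distance from $x$ to $\partial B\cup\bigcup_{i\ne j}H_i$. Let $F$ be a continuous map from $U$ to a topological group $\Gamma$. Its *residue* along $H_j$ assigns to $x\in U_j$ the loop

$$t\mapsto F(x+t\rho(x)v_j)\,F(x+\rho(x)v_j)^{-1},\qquad|t|=1.$$

This is a map from $U_j$ to the topological group of based loops in $\Gamma$. Its homotopy class, also on any open subset of $U_j$, is unchanged if we deform $F$ or shrink $\rho$. A map to a group is *trivial* if it is homotopic to the constant $1$. A residue is *negligible* if it is trivial outside a nowhere dense analytic subset of $B\cap H_j$.

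**Lemma 8** *If all residues of $F$ are negligible, then $F$ is homotopic to a constant.*

*Proof.* We use induction on $d$ and then on $s$, for all groups at once. If $s=0$, which includes the case $d=0$, then $U$ is contractible.

Let the residue $F_s$ along $H_s$ be trivial outside the analytic set $Y$. Its domain $U_s$ is a complement of hyperplanes in a ball of dimension $d-1$. Let $H'$ be one of these hyperplanes. Away from the components of $Y$ other than $H'\cap B$, small circles around $H'$ avoid $Y$. So the residue of $F_s$ along $H'$ is negligible. By induction $F_s$ is homotopic to a constant. Being trivial on a nonempty subset, it is trivial on all of $U_s$.

Consequently the restriction of $F$ to the circles $|t|=1$ extends continuously over the tube $\{x+t\rho(x)v_s: x\in U_s,\ |t|\le1\}$. This tube is closed in $U'=B\setminus\bigcup_{i<s}H_i$. Define $F'$ on $U'$ as the extension inside the tube and as $F$ outside. The tube without its axis retracts by deformation onto the circles, so $F'|_U$ is homotopic to $F$. Hence the residues of $F'$ along $H_1,\dots,H_{s-1}$ are negligible, and induction on $s$ finishes the proof. □

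## 4 Main results

We begin with exact representation. The delicate case is the real one, where $1+x_1^2$ is not a product of admissible numerators. We treat it by a transducer in the spirit of Raney, 1973, who applied such devices to numerical continued fractions.

**Theorem 9** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Chains with weights in $\mathbb K$ represent all of $\mathbb K(x_1,\dots,x_d)$ if and only if $d\le2$. For $\mathbb K=\mathbb C$ and $d=2$, a quotient of polynomials of degree at most $m$ needs only $O(m^3)$ units.*

*Proof.* For $d\ge3$ apply Fact 3 to (2.2). For $d=1$ use Euclid's algorithm and Lemma 4. Let $d=2$, call the variables $x,z$, and let $\Omega$ be the orbit of $\infty$ under $G$.

It is enough to show that $\Omega$ is preserved by multiplication by every irreducible $\pi\in\mathbb K[x]$. Since $\Omega$ is closed under inversion, it is then preserved by all nonzero factors from $\mathbb K(x)$. The formula $y+g/c=(cy+g)/c$, with $g\in\mathbb K[x,z]$ and $c\in\mathbb K[x]$, shows that it is preserved by adding elements of $\mathbb K(x)[z]$. Euclid's algorithm in this ring puts every rational function into $\Omega$, and Lemma 4 applies.

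Multiplication by a linear $\pi$ is a step. So let $\mathbb K=\mathbb R$, and let $\pi$ be quadratic with a nonreal root $\xi$.

We claim that *every element of $R$ is congruent modulo $\pi R$ to zero or to an invertible element.* It suffices to treat a polynomial $g$. Factor $g(\xi,z)=c_0\prod_{j\geq1}(z-c_j)$. Each $c_j$ equals $\ell_j(\xi)$ for a real affine form $\ell_j(x)$. The real polynomial $g-\ell_0(x)\prod_{j\geq1}(z-\ell_j(x))$ vanishes at $x=\xi$, so $\pi$ divides it. This proves the claim.

Consider the set $\mathcal H$ of maps

$$h_\infty(y)=\pi y,\qquad h_u(y)=\frac{y+u}{\pi}\quad(u\in R).$$

We show that $\mathcal H\sigma\subset G\mathcal H$ for each step $\sigma$. For $b\in R$ and invertible $a\in R$ we have

$$h_\infty(y+b)=h_\infty(y)+\pi b,\qquad h_u(y+b)=h_{u+b}(y),$$
$$h_\infty(ay)=a\,h_\infty(y),\qquad h_u(ay)=a\,h_{u/a}(y).$$

It remains to treat inversion. Since $h_{u+\pi v}(y)=h_u(y)+v$, the claim lets us assume that $u$ is zero or invertible. Now $h_\infty(1/y)=1/h_0(y)$ and $h_0(1/y)=1/h_\infty(y)$. For invertible $u$,

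$$h_u(1/y)=\frac{1+uy}{\pi y}=\cfrac{u}{\pi-\cfrac{1}{u\,h_{1/u}(y)}}.$$

By Lemma 4 all the right-hand sides belong to $G\mathcal H$. Therefore $\mathcal HG\subset G\mathcal H$. Every member of $\mathcal H$ fixes $\infty$, so $\pi\Omega=h_\infty(G\infty)\subset\Omega$, as required.

We now count the units over $\mathbb C$. Multiplication or division by a polynomial in $x$ of degree $D$ takes $O(D+1)$ steps. So does its addition: divide by $x^D$, and then alternately add a coefficient and multiply by $x$. Applying this Horner scheme in both variables, we add a polynomial of bidegree $(D,D')$ in $O((D+1)(D'+1))$ steps.

Let the target be $p/q\neq0$. After an inversion we may assume $\deg_zp\ge\deg_zq$. Let $S_0=p,S_1=q,\dots,S_t,S_{t+1}=0$ be the remainders of the extended Euclidean algorithm in $\mathbb C(x)[z]$, with $S_i=\lambda_ip+\mu_iq$. Its quotients have degrees $\delta_i$ in $z$, where $\sum\delta_i\le m$ and $t\le m+1$.

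By the theory of subresultants (von zur Gathen and Gerhard, 2013, Chapter 6), each triple $(S_i,\lambda_i,\mu_i)$ with $2\le i\le t$ can be rescaled by a factor from $\mathbb C(x)$ so that its coefficients are minors of the Sylvester matrix, up to sign. Their degrees in $x$ are then at most $2m^2$. The last triple can be rescaled to $(0,q,-p)$.

Put $D_{ij}=\lambda_i\mu_j-\lambda_j\mu_i$. These polynomials have degree at most $4m^2$ in $x$. Moreover $D_{i,i+1}$ is nonzero and free of $z$, while $D_{i-1,i+1}$ has degree $\delta_i$ in $z$. As in (3.2),

$$D_{i,i+1}S_{i-1}=D_{i-1,i+1}S_i-D_{i-1,i}S_{i+1}.$$

So $S_{i-1}/S_i$ is reached from $S_i/S_{i+1}$ in $O(m^2(\delta_i+1))$ steps. Starting from $S_t/S_{t+1}=\infty$, we use $O(m^3)$ steps in all. □

The nonconstant numerators of Neruda and Štědrý are essential here. With constant numerators, Fact 3 excludes even $x_1/x_2$.

We turn to rates. For $d=1$, quotients of Taylor polynomials give $E_n(f)^{1/n}\to0$ for every meromorphic $f$ without poles on $I$. Twisted functions behave differently, even if their indeterminacy set is far from the cube or has no real point.

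**Theorem 10** *Let $f=p/q$ be a twisted meromorphic function and $I\subset\mathbb R^d$ a cube. There is $c>0$ such that*

$$E_n(f)\ge c^n\qquad\text{for all }n\ge1.$$

*If $f$ is rational and $q$ has no zero on $I$, then also $E_n(f)\le C\theta^n$ with $\theta<1$, and real weights suffice for real $f$. In this case the number of units needed for precision $\varepsilon$ has the exact order $\log(1/\varepsilon)$.*

*Proof of the lower bound.* The plan is to pass from neighbouring convergents, which Lemma 6 controls, to distant ones by repeated doubling. Since $E_n$ is nonincreasing, we may assume that $n$ is large. Below, $C$ denotes various constants depending only on $p,q$ and $I$.

Enlarge the ball $B$ of Lemma 6 so that it contains $I$. Let $\tilde p,\tilde q$ be the Taylor polynomials of $p,q$ of orders and formal degrees $n+1$ and $n$. Choose $\varepsilon_n>0$ with $\varepsilon_n^{1/n}\to0$ which bounds $\|p-\tilde p\|_B$ and $\|q-\tilde q\|_B$.

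Take a normalized chain with $n'\le n$ units, and put

$$\tilde e_k=\tilde pQ_k-\tilde qP_k,\qquad\nu_k=[P_k]+[Q_k],\qquad\omega_k=[\tilde e_k]+\varepsilon_n\nu_k>0.$$

The formal degree of $\tilde e_k$ is $n+k+1\le N:=2n+1$, and the identity (3.3) for the $\tilde e_k$ is homogeneous. By (3.4) we have $\|e_k\|_B\le C^n\omega_k$. Lemma 6 therefore gives

$$\omega_{k-1}\omega_k\ge C^{-n}\qquad(0\le k\le n'). \tag{4.1}$$

We prove by induction on $l=0,\dots,n'$ that

$$\omega_l\le2[\tilde e_l]\qquad\text{and}\qquad\nu_l\le C^n\omega_l. \tag{4.2}$$

Only the first inequality is used as the induction hypothesis, so the constant in the second does not grow with $l$. Assume the first inequality for all $0\le j<l$, and let

$$M_t=\max\Big\{\frac{[K_{ik}]}{\omega_i\omega_k}\ :\ -1\le i<k\le l,\ \ k-i\le2^t\Big\}.$$

By (4.1), $M_0\le C^n$. If $2^{t-1}<k-i\le2^t$ with $t\geq1$, choose $j$ between $i$ and $k$ with $j-i\le2^{t-1}$ and $k-j\le2^{t-1}$. The hypothesis, Theorem 5 and (3.3) yield

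$$[K_{ik}]\,\omega_j\le2[K_{ik}][\tilde e_j]\le2\binom{N+2^t}{2^t}^{1/2}\big([K_{ij}]\,\omega_k+[K_{jk}]\,\omega_i\big).$$

From $\log(1+s)\le\sqrt s$ we get

$$\binom{N+L}{L}\le\Big(1+\frac NL\Big)^L\Big(1+\frac LN\Big)^N\le \exp\big(2\sqrt{NL}\big).$$

Division by $\omega_i\omega_j\omega_k$ now shows that

$$M_t\le4\exp\big(\sqrt{N2^t}\big)\,M_{t-1}.$$

Let $\tau$ be least with $2^\tau\ge n+1$. Then $2^\tau\le N$, and the exponents $\sqrt{N2^t}$ with $t\le\tau$ form a geometric progression with sum below $4N$. Hence $M_\tau\le N^2\exp(4N)M_0\le C^n$.

Recall that $Q_l=K_{-1,l}$ and $P_l=a_1K_{0l}$. Also $\omega_{-1},\omega_0\le C^n$, because $\tilde e_{-1}=-\tilde q$ and $\tilde e_0=\tilde p$. It follows that

$$\nu_l\le M_\tau(\omega_{-1}+\omega_0)\,\omega_l\le C^n\omega_l.$$

For large $n$ this implies $\varepsilon_n\nu_l\le\omega_l/2$, and so $\omega_l\le2[\tilde e_l]$. The induction is complete.

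Take $l=n'$. By (4.2) and (3.4), $\|\tilde e_l\|_I\ge C^{-n}\nu_l$, whereas $\|e_l-\tilde e_l\|_I\le C^n\varepsilon_n\nu_l$. For large $n$ we conclude that $\|e_l\|_I\ge C^{-n}\|Q_l\|_I$. On the other hand $e_l=qQ_l(f-r)$ on a dense subset of $I$, so

$$\|e_l\|_I\le\|q\|_I\,\|Q_l\|_I\,\sup_I|f-r|.$$

Since $Q_l\ne0$, the lower bound follows.

*Proof of the upper bound.* Let $\bar q$ have the conjugate coefficients of $q$. Put

$$w=1-\frac{q\bar q}{\|q\|_I^2},\qquad h=\frac{p\bar q}{\|q\|_I^2}.$$

Then $f=h/(1-w)$, and $0\le w\le\vartheta$ on $I$ for some $\vartheta\in(0,1)$. The Taylor polynomial $\alpha(w)$ of $(1-w)^{-1/2}$ of degree $s$ satisfies $\|f-h\alpha^2\|_I<C\vartheta^s$.

For a generic pair of univariate polynomials of degrees $s$ and $s-1$, Euclid's algorithm has $s$ quotients of degree one. Perturb $\alpha$ slightly, keeping the estimate, and choose $\beta$ so that $(\alpha,\beta)$ is such a pair, with quotients $\ell_i$. Then

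$$g=\prod_{i=1}^s\begin{pmatrix}\ell_i(w)&1\\1&0\end{pmatrix}$$

has determinant $\pm1$, and its first column is a nonzero constant multiple of $(\alpha,\beta)^T$.

We now conjugate a small translation, as in the squaring construction of Bringmann et al, 2018. For a suitable constant $\kappa$ and every $\eta\neq0$,

$$g\begin{pmatrix}1&\kappa\eta h\\0&1\end{pmatrix}g^{-1}=\begin{pmatrix}1-\eta h\alpha\beta&\eta h\alpha^2\\-\eta h\beta^2&1+\eta h\alpha\beta\end{pmatrix}.$$

Apply this map to $0$ and divide by $\eta$. The result $h\alpha^2/(1+\eta h\alpha\beta)$ tends to $h\alpha^2$ uniformly on $I$ as $\eta\to0$. The polynomials $h$ and $\ell_i(w(x))$ have bounded degrees, so adding any of them takes a bounded number of steps. By Lemma 4, $O(s)$ units give an error below $C\vartheta^s$. □

The lower bound also shows that Fact 3 does not describe the chain functions completely.

**Corollary 11** *Let $p=x_2-x_1^2$ and $q=x_3-x_1^3$. The function $F=(1+pq)/q^2$ has no indeterminacy point, but it is not a chain function.*

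*Proof.* Suppose that $F$ is computed by $n$ units. Then so is

$$tF(tx_1,t^2x_2,t^3x_3)=\frac pq+\frac1{t^5q^2}$$

for every $t>0$. Letting $t\to\infty$, we get $E_n(p/q)=0$ on any cube where $q\ne0$. But the indeterminacy set of $p/q$ is the twisted cubic, so this contradicts Theorem 10. □

The pair $(1+pq,q^2)$ is a column of Cohn's matrix in $p,q$. That matrix thus stays nonelementary after all affine forms are inverted.

An attractive feature of chains is their ability to reproduce poles. To measure it we use the chordal metric on the Riemann sphere, scaled so that antipodal points have distance $1$.

**Definition 12** *A meromorphic function $f$ is* approximable across its poles *if for every ball $B\subset\mathbb C^d$ there is a finite union $A$ of hyperplanes with the following property. On each compact $L\subset B\setminus(A\cup Z)$, the function $f$ is a uniform chordal limit of chain functions having no indeterminacy point in $L$.*

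For $d\le2$ every meromorphic function has this property with $A=\emptyset$, by Taylor approximation and Theorem 9.

**Theorem 13** *A meromorphic function on $\mathbb C^d$ is approximable across its poles if and only if it is not twisted.*

*Proof.* Suppose that $f=p/q$ is not twisted. Only finitely many components of $Z$ meet $B$. Cover them by a union of hyperplanes $A=\{\ell_1\cdots\ell_s=0\}$, and put $U=B\setminus A$.

The pair $(p,q)$ maps $U$ to $\mathbb C^2\setminus\{0\}$, which is the group of nonzero quaternions. It extends continuously to $B\setminus Z$, so each of its residues is trivial outside $Z$. By Lemma 8 it is null-homotopic on $U$.

The manifold $U$ is Stein, so Cartan's theorem B provides a holomorphic $g:U\to SL_2(\mathbb C)$ with second column $(p,q)^T$. Taking the second column is a homotopy equivalence $SL_2(\mathbb C)\to\mathbb C^2\setminus\{0\}$. Hence $g$ is null-homotopic, and Theorem 7 factors it into unipotent triangular matrices.

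The map $x\mapsto(x,1/(\ell_1\cdots\ell_s))$ embeds $U$ as a closed submanifold of $B\times\mathbb C$. Cartan's extension theorem and Taylor expansion show that the entries of the factors are locally uniform limits on $U$ of elements of $R$. Replace them by such elements and apply the product to $0$. By Lemma 4 we obtain chain functions $P/Q$ with $(P,Q)\to(p,q)$ uniformly on $L$. This proves approximability.

Conversely, let $V$ be a component of $Z$ lying in no hyperplane. Take a ball $B$ meeting $V$ and any finite union $A$ of hyperplanes. Some regular point of $Z$ lies in $(V\cap B)\setminus A$. Around it, inside $B\setminus A$, choose holomorphic coordinates $(s,w)\in\mathbb C^{d-2}\times\mathbb C^2$, valid near $\{|s|\le1,\ |w|\le1\}$, in which $Z=\{w=0\}$.

No nonzero affine form vanishes identically on $\{w=0\}$. By compactness of the set of affine forms of norm one, there is $\delta\in(0,1)$ such that:

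> every nonzero affine form is free of zeros on some slice $\{s\}\times\{|w|\le\delta\}$ with $|s|<1$.

Put $L=\{|s|\le1,\ |w|=\delta\}$. Suppose that a chain function $r$ has no indeterminacy point in $L$ and is nowhere antipodal to $f$ on $L$. Then $r$ and $f$ are homotopic on the sphere $\{s=0,\ |w|=\delta\}$.

On the slice $s=0$ the holomorphic map $(p,q)$ has a single zero, so its degree on this sphere is positive. The projection $\mathbb C^2\setminus\{0\}\to\mathbb P^1$ is an isomorphism on $\pi_3$. Thus $f$ is not null-homotopic on the sphere, and neither is $r$. So $r$ has an indeterminacy point inside the sphere.

Let $Y$ be an irreducible component of the indeterminacy set of $r$ in $\{|s|<1,\ |w|<\delta\}$. It has dimension $d-2$. Its projection to $\{|s|<1\}$ is proper, because the indeterminacy set misses $L$. The fibres are compact analytic subsets of a ball, and hence finite. By Remmert's theorem the projection is onto, so $Y$ meets every slice. By Fact 3 some numerator $a_k$ vanishes on $Y$, which contradicts the choice of $\delta$. □

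The proof gives more: on $L$, every chain of any length is either indeterminate somewhere or makes the largest possible error. The poles are needed for this conclusion. Indeed, $(pq+\varepsilon)/q^2$ has no indeterminacy point, so it is approximable with $A=\emptyset$, and it tends to $p/q$ away from $\{q=0\}$. Away from the poles, therefore, every meromorphic function can be approximated, though a twisted one only at the cost given by Theorem 10.

## 5 Consequences for learning

Neruda and Štědrý propose to fit the data by a rational function and then to read off the weights from Viskovatov's expansion. Theorem 9 extends this procedure to two inputs, with Euclid's algorithm and univariate root finding as the only tools. With three inputs no such conversion exists, since a generic quotient of degree at least two is twisted.

Theorem 10 does not depend on how the weights are found. For a twisted target such as (2.2), the number of correct digits grows at most linearly with the number of units, whether the old weights are frozen or retrained. The bound covers a single fraction of Puri et al, 2021. It also covers the basic architecture of Wang et al, 2026, whose elements are polynomials of degree $m$ in one affine form. Over $\mathbb C$ such an element is a product of affine forms, so $n$ levels amount to $O(nm)$ steps and leave an error of at least $c^{nm}$.

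## 6 Discussion

Units of higher degree, which Neruda and Štědrý suggest as a way to speed up convergence, do not remove the obstruction. Let the $a_k,b_k$ have degree at most $D$, and let a component of $Z$ lie in no hypersurface of degree at most $D$. This holds for a generic quotient of degree $D+1$ when $d\ge3$. The proofs of the lower bound in Theorem 10 and of necessity in Theorem 13 then remain valid, with affine forms replaced by polynomials of degree at most $D$ and all formal degrees multiplied by $D$. Sums of many chains do remove the obstruction, since a monomial divided by a polynomial is a chain function by Lemma 4.

The real case of Theorem 9 is special to the plane, where every complex point lies on a real line. The function $(x_3-x_1x_2)/(1+x_1^2)$ is a complex chain function. It is not a real one, because the line $x_1=i$, $x_3=ix_2$ lies in no real plane.

Some questions remain open. For two complex inputs, counting parameters shows that order $m^2$ units are necessary, while we use $O(m^3)$. For real weights our proof gives no polynomial bound. We have also not described the chain functions of three variables exactly, nor decided when the hyperplanes in Definition 12 can be omitted.
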